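# A Direct Proof that Co-Learning Is as Powerful as Learning in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A co-learner reads the positive examples of an unknown language and deletes hypotheses irrevocably. It succeeds if exactly one hypothesis is never deleted and this hypothesis is correct. Freivalds and Zeugmann (1995) proved that an indexed family is learnable in the limit if and only if it is co-learnable with respect to a suitable class preserving hypothesis space.

We give a shorter route to this theorem. The known argument first changes the learner's hypothesis space, and then protects one index, which is released and replaced at every mind change. Our proof protects no index and keeps no record of deletions. Each index makes a fixed assertion about the learning process, exactly one of these assertions is true, and every false one is refuted by inspecting a single step. The same method gives short proofs of their results on reducibility and absolute co-learning.

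## 1. Introduction

Suppose that a family of uniformly recursive languages and a space of hypotheses are given, and that the elements of one language from the family are presented in arbitrary order. A learner in the sense of Gold (1967) must converge to a correct hypothesis. A *co-learner* must instead delete every hypothesis except a single correct one. The second model is due to Freivalds, Karpinski and Smith (1994), who studied it for recursive functions. Freivalds and Zeugmann (1995, 1996) carried it over to languages. It was later developed into *learning by erasing* (cf. Lange, Wiehagen and Zeugmann (1996), Jain et al. (2000)).

The central theorem of Freivalds and Zeugmann (1995, Theorem 3 and Corollary 4) says that the two models have the same power, even if the co-learner's hypotheses must all describe members of the family. Their proof relies on two earlier papers. A theorem of Lange and Zeugmann (1993) makes the learner class preserving. Each hypothesis is then given infinitely many copies, and the co-learner is obtained by the technique of Freivalds, Karpinski and Smith (1994).

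The passage from a convergent sequence to a list omitting just one number also arises in computable analysis, where Brattka, Gherardi and Marcone (2012, Proposition 3.8) give a concise construction. One protects a copy of the current guess and goes on deleting the other numbers. At a mind change, one deletes the protected copy, searches for a copy of the new guess that has not yet been deleted, and protects that one instead.

We show that this bookkeeping is unnecessary. Roughly speaking, we let the $x$th copy of hypothesis $j$ assert that $x$ is the *last* step at which $j$ is not favored. The theorem then comes down to the fact that a set of natural numbers has a greatest element if and only if it is finite and non-empty. No result from the literature is used, and the theorem of Lange and Zeugmann becomes a corollary.

The ingredients are classical. The hypothesis space is that of Freivalds and Zeugmann. Favoring the least index that fits the available information is Gold's identification by enumeration. Making a witness unique by naming the exact point of convergence is folklore in recursion theory. The contribution of this note is to replace the construction of the co-learner by this last device.

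## 2. Notations and Definitions

Let $\mathbb{N}=\{0,1,2,\dots\}$, and let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function. It is a recursive bijection from $\mathbb{N}^2$ to $\mathbb{N}$ satisfying $y\le\langle n,y\rangle$.

A ***hypothesis space*** is a total recursive function $\psi:\mathbb{N}^2\to\{0,1\}$. We write $\psi_j(z)=\psi(j,z)$ and $L(\psi_j)=\{z\mid\psi_j(z)=1\}$. An ***indexed family*** is a sequence $\mathcal{L}=(L_j)_{j\in\mathbb{N}}$ of non-empty subsets of $\mathbb{N}$ such that "$z\in L_j$" is decidable uniformly in $j$ and $z$ (cf. Angluin (1980)). We call $\psi$ ***class preserving*** for $\mathcal{L}$ if $\{L(\psi_j)\mid j\in\mathbb{N}\}=range(\mathcal{L})$.

A ***text*** for $L$ is an infinite sequence $t=s_0,s_1,\dots$ whose range is $L$. We set $t_y=s_0,\dots,s_y$. Our machines are algorithms that receive $t_y$ at step $y$ and then output at most one number. For an ***inductive inference machine*** (IIM) $M$ the outputs are guesses, and $M(t_y)$ denotes the latest guess made up to step $y$, if there is one. For a ***co-learning machine*** (CLM) the outputs are deletions. A CLM ***stabilizes*** on $t$ to $n$ if $n$ is the only natural number that it never outputs on $t$.

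**Definition 1. (Gold, 1967)** *An IIM $M$ **learns $\mathcal{L}$ in the limit** with respect to $\psi$ if, for every $L\in range(\mathcal{L})$ and every text $t$ for $L$, there is a $k$ such that $L(\psi_k)=L$ and $M(t_y)=k$ for all sufficiently large $y$. It learns $\mathcal{L}$ **finitely** if, in addition, it makes only one guess on each such text.*

**Definition 2. (Freivalds and Zeugmann, 1995)** *A CLM **co-learns $\mathcal{L}$** with respect to $\psi$ if, for every $L\in range(\mathcal{L})$ and every text $t$ for $L$, it stabilizes on $t$ to some $n$ with $L(\psi_n)=L$.*

We write $LIM$, $FIN$ and $co\text{-}FIN$ for the collections of indexed families that are learnable in the limit, finitely learnable and co-learnable, respectively, with respect to *some class preserving* hypothesis space. The prefix $C$, as in $CLIM$ and $co\text{-}CFIN$, admits an *arbitrary* hypothesis space. The prefix $A$, as in $ALIM$, $AFIN$ and $co\text{-}AFIN$, requires learnability with respect to *every class preserving* one.

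## 3. Results

We begin with two elementary observations. Together with the proof of Theorem 3, they make up the entire proof of the equivalence.

### 3.1. Basic Results

We shall specify a co-learner by saying which numbers it has to delete. A ***test*** for $\mathcal{L}$ is an algorithm that, given a number $n$ and an initial segment $t_y$ of a text for a language in $\mathcal{L}$, declares that $n$ *passes* or *fails* on $t_y$. A number ***survives*** on $t$ if it passes on every $t_y$.

**Lemma 1.** *For every test for $\mathcal{L}$ there is a CLM that, on each text $t$ for a language in $\mathcal{L}$, outputs exactly the numbers that do not survive on $t$.*

*Proof.* At step $\langle n,y\rangle$ the segment $t_y$ is available. Output $n$ if $n$ fails on $t_y$, and output nothing otherwise. q.e.d.

Thus it suffices to find a test that always leaves exactly one survivor, and a correct one. Next we recall the easy half of the equivalence, with the argument of Freivalds and Zeugmann.

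**Theorem 2.** $co\text{-}CFIN\subseteq CLIM$.

*Proof.* Guess the least number that the CLM has not yet deleted. If the CLM stabilizes to $n$, this guess equals $n$ as soon as $0,\dots,n-1$ have been deleted. q.e.d.

### 3.2. Main Results

We now turn to the converse. The given IIM may use any hypothesis space, while the co-learner has to use a class preserving one.

**Theorem 3.** *Let $\mathcal{L}=(L_j)_{j\in\mathbb{N}}\in CLIM$. Then $\mathcal{L}$ is co-learnable with respect to the class preserving hypothesis space $\tau$ given by $L(\tau_{\langle j,x\rangle})=L_j$.*

*Proof.* Let $M$ learn $\mathcal{L}$ in the limit with respect to $\psi$, and let $t$ be a text for $L\in range(\mathcal{L})$. Say that $j$ *leads at step $y$* if $y>0$, the guess $k=M(t_y)$ exists, and $j$ is the least index for which $L_j$ agrees with $L(\psi_k)$ on $\{0,\dots,y\}$. This is decidable from $j$ and $t_y$, since only $L_0,\dots,L_j$ have to be inspected.

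Let $\langle j,x\rangle$ fail on $t_y$ if and only if either $y=x$ and $j$ leads at step $y$, or $y>x$ and $j$ does not lead at step $y$. Then

$$\langle j,x\rangle\text{ survives on }t\iff x\text{ is the last step at which }j\text{ does not lead.}$$

Let $m$ be the least index with $L_m=L$. For all sufficiently large $y$, the guess $M(t_y)$ describes $L$, and each of $L_0,\dots,L_{m-1}$ differs from $L$ on $\{0,\dots,y\}$. So from some step on, $m$ leads and no other index does. Hence no $j\ne m$ has a last step at which it does not lead. The index $m$ has exactly one such step $x$, since it does not lead at step $0$. Thus $\langle m,x\rangle$ is the only survivor, and it describes $L$. Lemma 1 gives the required CLM. q.e.d.

The full equivalence follows. It includes the equality $ALIM=LIM=CLIM$ of Lange and Zeugmann (1993), from which the original proof starts.

**Corollary 4.** $co\text{-}FIN=co\text{-}CFIN=CLIM=LIM=ALIM$.

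*Proof.* Theorems 3 and 2 give $CLIM\subseteq co\text{-}FIN\subseteq co\text{-}CFIN\subseteq CLIM$, and $ALIM\subseteq LIM\subseteq CLIM$ holds by definition. Finally, let $\mathcal{L}\in CLIM$ and let $\eta$ be class preserving for $\mathcal{L}$. Apply Theorem 3 to $(L(\eta_j))_{j\in\mathbb{N}}$, which has the same range as $\mathcal{L}$. The first component of the least number not yet deleted converges to a correct $\eta$-index. Hence $\mathcal{L}\in ALIM$. q.e.d.

Let us say precisely what has been saved. The construction recalled in the Introduction is not long, but its actions depend on its own past. It stores the deleted numbers and a protected index, detects mind changes, and searches for unused copies. To verify it, one checks that a protected index has not been deleted earlier, that the protected index eventually stays fixed, and that every other number is deleted despite the interruptions. It also has to be preceded by the conversion of the IIM into a class preserving one.

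In the proof of Theorem 3, each deletion is decided from one guess of the original IIM, independently of all other deletions. There is no intermediate learner, no comparison of successive guesses, and no invariant to maintain. The only limit argument is the sentence showing that $m$ eventually leads, which is just the usual argument for the conversion step alone. (This comparison is with the proofs in Freivalds and Zeugmann (1995) and Brattka, Gherardi and Marcone (2012). The other papers on co-learning and erasing are cited for context, and their proofs have not been compared line by line.)

Freivalds and Zeugmann (1995) conclude with three theorems on the choice of the hypothesis space, numbered 11, 12 and 13 in their report. We prove them as Theorems 5, 6 and 7, using their notion of reducibility.

**Definition 3.** *For hypothesis spaces $\tau$ and $\psi$, write $\tau\le_c\psi$ if there is a total recursive function $c$ such that $\tau_j=\psi_{c(j)}$ for all $j$.*

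The first question is whether the copies in Theorem 3 are needed. They are, and consequently reducibility does not preserve co-learnability. The obstruction is the one found by Freivalds and Zeugmann, but two finite languages can take the place of the pattern languages.

**Theorem 5.** *There are an indexed family $\mathcal{L}$ and class preserving hypothesis spaces $\tau\le_c\psi$ such that $\mathcal{L}$ is co-learnable with respect to $\tau$ but not with respect to $\psi$. In particular, $co\text{-}AFIN\subsetneq co\text{-}FIN$.*

*Proof.* Let $L_0=\{0,1\}$, let $L_j=\{0\}$ for $j\ge1$, and let $L(\psi_j)=L_j$. An IIM learns this family by guessing index $1$ until the datum $1$ appears, and index $0$ afterwards. So $\mathcal{L}$ is co-learnable with respect to the space $\tau$ of Theorem 3, and $c(\langle j,x\rangle)=j$ shows $\tau\le_c\psi$.

A co-learner with respect to $\psi$ would have to delete index $0$ after finitely many terms of the text $0,0,0,\dots$ These terms also begin a text for $L_0$, whose only $\psi$-index is $0$, a contradiction. q.e.d.

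Co-learnability does transfer in the opposite direction when the given space has no repetitions. The original proof maintains three sets of indices and follows the changes of the co-learner's current guess. Again, one fixed test suffices.

**Theorem 6.** *Let $\tau$ be a class preserving hypothesis space for $\mathcal{L}$ with exactly one index for each language. If $\mathcal{L}$ is co-learnable with respect to $\tau$, then it is co-learnable with respect to every class preserving $\psi$ with $\psi\le_c\tau$.*

*Proof.* Let $M$ co-learn $\mathcal{L}$ with respect to $\tau$. Let $i$ fail on $t_y$ if and only if $M$ has deleted $c(i)$ by step $y$, or $c(i)=c(k)$ for some $k<i$.

Suppose $M$ stabilizes to $a$ on a text for $L\in range(\mathcal{L})$. Then $i$ survives if and only if it is the least element of $c^{-1}(a)$. Since $a$ is the only $\tau$-index of $L$, the set $c^{-1}(a)$ consists exactly of the $\psi$-indices of $L$, and so it is non-empty. Now apply Lemma 1. q.e.d.

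Finally, we separate absolute co-learning from finite learning. The family and the plan of the proof are those of Freivalds and Zeugmann. The saving lies in Theorem 6.

**Theorem 7.** $co\text{-}AFIN\setminus AFIN\ne\emptyset$.

*Proof.* Let $L_j=L(\tau_j)=\mathbb{N}\setminus\{j\}$. The CLM that outputs every datum it reads co-learns $\mathcal{L}=(L_j)_{j\in\mathbb{N}}$ with respect to $\tau$. If $\psi$ is class preserving, then $c(i)=\min\{z\mid\psi_i(z)=0\}$ is total recursive and shows $\psi\le_c\tau$. By Theorem 6, $\mathcal{L}\in co\text{-}AFIN$.

On a text $t$ for $L_0$, a finite learner would make its only guess at some step $y$, and this guess would describe $L_0$. Choose $k>0$ not occurring in $t_y$. Then $t_y$ also begins a text for $L_k$, on which the guess is wrong. Hence $\mathcal{L}$ is not finitely learnable with respect to any hypothesis space. q.e.d.
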